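# A short proof of the Alvarez–Boente–Kudraszow consistency theorem for robust functional canonical correlation analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this note, we give a short, self-contained proof of the theorem of Alvarez, Boente and Kudraszow on sieve estimators of the first canonical association and directions in separable Hilbert spaces. The estimated association is strongly consistent if the squared criterion converges almost surely, uniformly over the sieves, and its population version is continuous at the maximizer. The directions converge in association if, moreover, the squared associations are suitable increasing transforms of the squared correlations induced by a scatter operator and a gap condition holds. The proof rests on the Cauchy–Schwarz inequality. It uses no spectral theory, no compactness of the scatter operator and no uniqueness of the maximizer.

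*Key words:* Association measures, Canonical correlation, Functional data, Sieves, Strong consistency

*AMS Subject Classification:* MSC 62G35; MSC 62H20

## 1. Introduction

When two curves are recorded on each individual, their dependence is often summarized by the pair of linear projections with the largest correlation. This idea, due to Hotelling [10] for random vectors, requires some care in infinite dimension. Leurgans et al. [11] showed that the sample problem degenerates unless it is regularized, and obtained consistent estimators through a roughness penalty. He et al. [9] studied when the population canonical directions exist.

These works rely on the Pearson correlation, which a few outliers can distort. For multivariate data, Alfons et al. [1] maximize a robust association measure instead. Alvarez et al. [2] carried this approach over to functional data by maximizing over growing finite-dimensional subspaces. Their main result, Theorem 4.1, establishes strong consistency under the conditions recalled in Section 4. Boente and Kudraszow [4] later obtained analogous results for penalized robust estimators.

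For the Pearson correlation, canonical directions can be studied by perturbing the eigenvectors of an operator, as in Cupidon et al. [5] or, in finite dimension, Gao et al. [7]. A general association measure supplies no empirical operator to perturb. Moreover, in [2] the population criterion is tied to an operator only through a monotone link that need not be continuous, and the gap is assumed for the criterion, not for the operator.

In this note, we prove all three assertions of the theorem in [2], with no added hypothesis. One chain of inequalities gives the first two together. For the third, we compare the estimated pair of directions with a single other pair, namely its own residuals after projection on the true directions. This comparison takes place in two planes, so no operator has to be inverted or diagonalized. One term of the sequence of estimators then serves as the threshold that a second singular value would otherwise provide. Hence, the link never has to be inverted either, and no spectral gap has to be established.

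The ingredients have a long history. The chain of inequalities is the usual one for extremum estimators; see van der Vaart [12, Section 5.2], and Bali et al. [3] for sieves in robust functional principal components. The use of a gap condition to obtain convergence of the directions in the covariance geometry comes from Leurgans et al. [11] and also underlies [2] and [4]. Our only lemma combines Hotelling's orthogonality relations with a two-sided form of the overlap inequality of Eckart [6], and is related to the curvature inequalities used by Gao et al. [8]. Our contribution is the reduction of the whole theorem to these elementary steps. We did not have access to the detailed proofs in [2], [4] and [11]. We therefore cannot offer a line-by-line comparison with them, and individual steps may coincide.

The note is organized as follows. Section 2 fixes the notation and Section 3 recalls the estimators. The theorem is stated and discussed in Section 4, and Section 5 gives some final comments. The complete proof, which invokes none of the cited results, is in the Appendix.

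## 2. Notation and preliminaries

Let $\mathcal H_1$ and $\mathcal H_2$ be real separable Hilbert spaces with unit spheres $\mathcal S_1$ and $\mathcal S_2$, and let $(X,Y)$ be a random element of $\mathcal H=\mathcal H_1\times\mathcal H_2$. We identify $u\in\mathcal H_1$ with $(u,0)\in\mathcal H$ and $v\in\mathcal H_2$ with $(0,v)\in\mathcal H$.

### 2.1. Association measures

Following [1, 2], an association measure assigns to the law of each pair $(S,T)$ of real random variables a number $\rho(S,T)=\rho(T,S)\in[-1,1]$, in such a way that
$$
\rho(\alpha_1S+\beta_1,\alpha_2T+\beta_2)=\operatorname{sign}(\alpha_1\alpha_2)\,\rho(S,T)\qquad\text{for all }\alpha_1,\alpha_2,\beta_1,\beta_2\in\mathbb R. \tag{1}
$$
We write $\rho_{XY}(u,v)=\rho(\langle u,X\rangle,\langle v,Y\rangle)$ and $\rho_{XX}(u_1,u_2)=\rho(\langle u_1,X\rangle,\langle u_2,X\rangle)$, and define $\rho_{YY}$ in the same way.

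### 2.2. Correlations induced by an operator

A bounded, self-adjoint, positive semi-definite operator $\Gamma$ on $\mathcal H$ defines a semi-inner product $\langle w,z\rangle_\Gamma=\langle w,\Gamma z\rangle_{\mathcal H}$, with seminorm $\|\cdot\|_\Gamma$. The corresponding squared cosine is
$$
c(w,z)=\frac{\langle w,z\rangle_\Gamma^2}{\|w\|_\Gamma^2\,\|z\|_\Gamma^2},\qquad w,z\in\mathcal H,
$$
with $c(w,z)=0$ when the denominator vanishes. By the Cauchy–Schwarz inequality, $0\le c\le1$, and the identity $\langle w,z\rangle_\Gamma^2=c(w,z)\|w\|_\Gamma^2\|z\|_\Gamma^2$ holds in the degenerate case too. The functions called $\rho_\Gamma^2$, $\rho_{\Gamma_{11}}^2$ and $\rho_{\Gamma_{22}}^2$ in [2] are the restrictions of $c$ to $\mathcal H_1\times\mathcal H_2$, $\mathcal H_1\times\mathcal H_1$ and $\mathcal H_2\times\mathcal H_2$, respectively.

## 3. The estimators

### 3.1. Functional canonical correlation analysis

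The first canonical directions and the first canonical association are
$$
(\Phi_1,\Psi_1)\in\operatorname*{argmax}_{(u,v)\in\mathcal S_1\times\mathcal S_2}\rho_{XY}(u,v),\qquad \rho_1=\rho_{XY}(\Phi_1,\Psi_1). \tag{2}
$$
As in [2], a maximizer is assumed to exist, and we fix one.

### 3.2. The sieve approach

Fix orthonormal bases $\{\delta_i\}$ of $\mathcal H_1$ and $\{\eta_j\}$ of $\mathcal H_2$. Let $\mathcal S_{1,p}$ and $\mathcal S_{2,q}$ be the unit spheres of $\operatorname{span}\{\delta_1,\dots,\delta_p\}$ and $\operatorname{span}\{\eta_1,\dots,\eta_q\}$. Given a random sample $(X_i,Y_i)$, $1\le i\le n$, let $\rho_n(u,v)$ be the value of $\rho$ at the empirical law of the pairs $(\langle u,X_i\rangle,\langle v,Y_i\rangle)$. The estimators of [2] are
$$
(\widehat\Phi_1,\widehat\Psi_1)\in\operatorname*{argmax}_{(u,v)\in\mathcal S_{1,p_n}\times\mathcal S_{2,q_n}}\rho_n(u,v),\qquad \widehat\rho_1=\rho_n(\widehat\Phi_1,\widehat\Psi_1). \tag{3}
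$$

## 4. Consistency

We consider the following assumptions.

**C1** $\displaystyle\Delta_n:=\sup_{(u,v)\in\mathcal S_{1,p_n}\times\mathcal S_{2,q_n}}|\rho_n^2(u,v)-\rho_{XY}^2(u,v)|\xrightarrow{a.s.}0$.

**C2** The function $\rho_{XY}^2$ is continuous at $(\Phi_1,\Psi_1)$.

**C3** For some operator $\Gamma$ as in Section 2.2, and all $u,u_1,u_2\in\mathcal H_1$ and $v,v_1,v_2\in\mathcal H_2$,
$$
\rho_{XY}^2(u,v)=h\{c(u,v)\},\quad \rho_{XX}^2(u_1,u_2)=h_X\{c(u_1,u_2)\},\quad \rho_{YY}^2(v_1,v_2)=h_Y\{c(v_1,v_2)\}.
$$
Each of the links $h,h_X,h_Y:[0,1]\to[0,1]$ is strictly increasing, vanishes at $0$ and has left limit $1$ at $1$.

**C4** For some $\rho_2\in[0,\rho_1)$, we have $\rho_{XY}^2(u,v)\le\rho_2^2$ whenever $\rho_{XX}(u,\Phi_1)=\rho_{YY}(v,\Psi_1)=0$.

If $\mathcal H_1$ is finite-dimensional, the requirement $p_n\to\infty$ below means that $p_n=\dim(\mathcal H_1)$ for all large $n$. The same convention applies to $q_n$.

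**Theorem 4.1** (Alvarez et al. [2]). *Consider the estimators in (3), with $p_n\to\infty$ and $q_n\to\infty$. If C1 and C2 hold, then*

*i) $\widehat\rho_1^{\,2}\xrightarrow{a.s.}\rho_1^2$;*

*ii) $\rho_{XY}^2(\widehat\Phi_1,\widehat\Psi_1)\xrightarrow{a.s.}\rho_1^2$.*

*If C3 and C4 hold as well, then the directions converge in association, that is,*

*iii) $\rho_{XX}^2(\widehat\Phi_1,\Phi_1)\xrightarrow{a.s.}1$ and $\rho_{YY}^2(\widehat\Psi_1,\Psi_1)\xrightarrow{a.s.}1$.*

**Remark 4.1.** In [2], C3 also asks that $\Gamma$ be compact and positive definite, and C4 also asks that $(\Phi_1,\Psi_1)$ be unique up to sign. We have left these requirements out because the proof does not use them. The hypotheses and conclusions are otherwise the same, so the statement above contains the original one.

**Remark 4.2.** The proof also gives an explicit bound when C3 and C4 hold with all three links equal to the identity. Let $e_n$ be the approximation error of the sieve, defined for large $n$ at the start of the Appendix. By (A.1), $\rho_1^2-\rho_{XY}^2(\widehat\Phi_1,\widehat\Psi_1)\le e_n+2\Delta_n$. Lemma A.1, in which now $\lambda=\rho_1^2$ and $c(u',v')\le\rho_2^2$, then yields
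$$
1-\min\{\rho_{XX}^2(\widehat\Phi_1,\Phi_1),\ \rho_{YY}^2(\widehat\Psi_1,\Psi_1)\}\le\frac{e_n+2\Delta_n}{\rho_1^2-\rho_2^2}.
$$

## 5. Concluding remarks

Randomness enters the proof only through C1. The passage from ii) to iii) uses neither the sample nor the sieves. It shows that, under C3 and C4, every sequence along which $\rho_{XY}^2$ tends to $\rho_1^2$ converges in association to $(\Phi_1,\Psi_1)$. It therefore applies unchanged to penalized estimators, data-driven bases or approximate maximizers, provided that ii) has been verified for them.

## Appendix: Proofs

**Proof of Theorem 4.1 i) and ii).** By (1), both $\rho_{XY}$ and $\rho_n$ change sign when $u$ is replaced by $-u$. Hence, the maximizers in (2) and (3) also maximize the squared criteria.

Project $\Phi_1$ and $\Psi_1$ orthogonally onto the spans of the first $p_n$ and $q_n$ basis vectors. The projections converge to $\Phi_1$ and $\Psi_1$, so for large $n$ they can be normalized to give $(\phi_n,\psi_n)\in\mathcal S_{1,p_n}\times\mathcal S_{2,q_n}$ with $(\phi_n,\psi_n)\to(\Phi_1,\Psi_1)$. By C2, $e_n:=\rho_1^2-\rho_{XY}^2(\phi_n,\psi_n)\to0$. Now
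$$
\rho_1^2-e_n-\Delta_n\ \le\ \rho_n^2(\phi_n,\psi_n)\ \le\ \widehat\rho_1^{\,2}\ \le\ \rho_{XY}^2(\widehat\Phi_1,\widehat\Psi_1)+\Delta_n\ \le\ \rho_1^2+\Delta_n. \tag{A.1}
$$
By C1, both ends converge almost surely to $\rho_1^2$, which gives i) and ii). ∎

The following inequality is all the geometry needed for iii).

**Lemma A.1.** *Let $c$ be as in Section 2.2. Suppose that $(\phi,\psi)$ maximizes $c$ over $\mathcal H_1\times\mathcal H_2$, with $\lambda=c(\phi,\psi)>0$. Given $u\in\mathcal H_1$ and $v\in\mathcal H_2$, put $d=1-\min\{c(u,\phi),c(v,\psi)\}$. Then there exist $u'\in\mathcal H_1$ and $v'\in\mathcal H_2$ such that $c(u',\phi)=c(v',\psi)=0$ and*
$$
c(u,v)\le\lambda-d\,\{\lambda-c(u',v')\}. \tag{A.2}
$$

**Proof.** If $\|u\|_\Gamma\|v\|_\Gamma=0$, take $u'=v'=0$. Otherwise, rescale $u,v,\phi,\psi$ to have seminorm one, which does not affect $c$. Set $a=\langle u,\phi\rangle_\Gamma$ and $b=\langle v,\psi\rangle_\Gamma$, and define the residuals
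$$
u'=u-a\phi,\qquad v'=v-b\psi.
$$
Then $\langle u',\phi\rangle_\Gamma=\langle v',\psi\rangle_\Gamma=0$, $\|u'\|_\Gamma^2=1-a^2$ and $\|v'\|_\Gamma^2=1-b^2$. By symmetry, we may assume that $a^2\le b^2$, so that $d=1-a^2$.

Since $\lambda$ is the maximum, the polynomial $x\mapsto\lambda\|\phi+xu'\|_\Gamma^2-\langle\phi+xu',\psi\rangle_\Gamma^2$ is non-negative on $\mathbb R$. It vanishes at $0$, so its linear coefficient $-2\langle\phi,\psi\rangle_\Gamma\langle u',\psi\rangle_\Gamma$ is zero. As $\lambda>0$, we get $\langle u',\psi\rangle_\Gamma=0$, and likewise $\langle\phi,v'\rangle_\Gamma=0$. Therefore,
$$
\langle u,v\rangle_\Gamma=ab\,\langle\phi,\psi\rangle_\Gamma+\langle u',v'\rangle_\Gamma .
$$
With $s=c(u',v')$, the Cauchy–Schwarz inequality in $\mathbb R^2$ gives
$$
c(u,v)\le\left(\sqrt{\lambda a^2}\,\sqrt{b^2}+\sqrt{s(1-a^2)}\,\sqrt{1-b^2}\right)^2\le\lambda a^2+s(1-a^2)=\lambda-d(\lambda-s).\qquad∎
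$$

**Proof of Theorem 4.1 iii).** By (1), $\rho_{XY}^2\le\rho_1^2$ on the whole of $\mathcal H_1\times\mathcal H_2$. Since $h$ is strictly increasing, $(\Phi_1,\Psi_1)$ also maximizes $c$ there. The maximum $\lambda$ is positive, because $h(\lambda)=\rho_1^2>0$.

Fix an outcome for which the convergence in ii) holds. For each $n$, apply Lemma A.1 with $(\phi,\psi)=(\Phi_1,\Psi_1)$ and $(u,v)=(\widehat\Phi_1,\widehat\Psi_1)$, and let $t_n$, $s_n$ and $d_n$ be the resulting values of $c(u,v)$, $c(u',v')$ and $d$. Since $h_X(0)=h_Y(0)=0$, assumption C4 applies to $(u',v')$. Thus,
$$
h(s_n)\le\rho_2^2<h(\lambda)\quad\text{for all }n,\qquad\text{and}\qquad h(t_n)\to h(\lambda). \tag{A.3}
$$
In particular, $s_n<\lambda$.

Suppose that $d_n\ge\varepsilon>0$ for all $n$ in an infinite set $N$. By (A.2),
$$
t_n\le\lambda-\varepsilon(\lambda-s_n)<\lambda,\qquad n\in N. \tag{A.4}
$$
By (A.3), we can fix $m\in N$ with $h(t_m)>\rho_2^2$. Then $s_n<t_m<\lambda$ for every $n$, so (A.4) gives
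$$
h(t_n)\le h\{\lambda-\varepsilon(\lambda-t_m)\}<h(\lambda),\qquad n\in N.
$$
The middle term does not depend on $n$, which contradicts the limit in (A.3).

Hence $d_n\to0$, that is, $c(\widehat\Phi_1,\Phi_1)\to1$ and $c(\widehat\Psi_1,\Psi_1)\to1$. The links $h_X$ and $h_Y$ have left limit $1$ at $1$ and, being increasing and bounded by $1$, also take the value $1$ there. Assertion iii) now follows from C3. ∎
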